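\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows,positioning}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\headerblob}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\EN}[1]{\mathsf{EN}(#1)}
\newcommand{\PAR}{\mathsf{PAR}}
\newcommand{\ls}{\mathsf{ls}}
\newcommand{\as}{\mathsf{as}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\eps}{\varepsilon}

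\begin{document}
\title{A Short Proof for MDPs\\ with Energy-Parity Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mayr, Schewe, Totzke and Wojtczak proved that the almost-sure and limit-sure
energy-parity problems for finite MDPs are in $\NP\cap\coNP$ and solvable in
pseudo-polynomial time. They also proved that finite memory suffices for
$\eps$-optimal play in the limit-sure case, but not for almost-sure winning.

We give a short proof of these results from textbook facts about finite MDPs,
linear inequalities and martingales. It uses no two-player games, no storage
objectives and no estimates for random walks.

A single integer function on the states certifies all minimal limit-sure energy
levels, from above and from below. It is checked by solving two ordinary parity
MDPs. The almost-sure problem reduces to repeated instances of the limit-sure one.
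\end{abstract}

\section{Introduction}

\headerblob{Context}
In a Markov decision process (MDP), some transitions are chosen by a controller
and the others by chance. If transitions produce or consume a resource, the
controller may have to meet a parity condition without ever exhausting its supply.
This is the \emph{energy-parity} objective. It holds \emph{almost-surely} if some
strategy meets it with probability $1$, and \emph{limit-surely} if strategies meet
it with probabilities arbitrarily close to $1$.

\headerblob{Our Focus and Motivation}
Mayr, Schewe, Totzke and Wojtczak~\cite{MSTW17} showed how to compute, for finite
MDPs, the least initial energy needed in either sense. The energy is unbounded and
winning can require infinite memory, so one cannot simply search for a
finite-state controller. Our aim is a proof of their theorems that can be checked
in full without prior knowledge of energy games.

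\headerblob{Status Quo}
The proof in~\cite{MSTW17} starts with the almost-sure problem. It combines
solutions for three auxiliary objectives: storage-parity, storage-mean-payoff and
mean-payoff-parity. The first two are solved through energy-B\"uchi MDPs and then
two-player energy-B\"uchi games~\cite{CD11,CD12}. The limit-sure problem is then
reduced to the almost-sure one, using results on one-counter automata and
controlled random walks.

The same authors later treated the almost-sure problem for stochastic
games~\cite{MSTW21}, through two objectives called Gain and Bailout. That proof
builds in part on the one for MDPs. We know of no earlier proof that avoids
two-player games.

\smallskip
\noindent\textbf{Our contribution} is a proof that runs in the opposite
direction, from limit-sure to almost-sure. It has three steps.

\smallskip\textit{1)}
We find the states whose value tends to $1$ as the energy grows. This needs one
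system of linear inequalities per end component considered. Farkas' lemma handles
the unsolvable systems, and martingale convergence handles the solvable ones.

\smallskip\textit{2)}
Given a proposed energy level for each state, we keep only the \emph{sign} of each
edge's surplus over the proposal. This yields a parity MDP of the original size.
Two qualitative tests on it certify the minimal limit-sure levels, and a descent
by unit steps finds a proposal that passes both. One certificate thus gives
membership in $\NP$, membership in $\coNP$, the algorithm and the memory bound.

\smallskip\textit{3)}
If every state is limit-sure winning with some energy, then limit-sure and
almost-sure winning coincide. So the almost-sure problem is solved by repeatedly
deleting the states that are not.

\smallskip
As by-products, limit values are computable in polynomial time even for binary
costs, where~\cite{MSTW17,DM23} give $\NP\cap\coNP$, and both problems lie in
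$\mathsf{UP}\cap\mathsf{coUP}$.

\headerblob{Related work}
Several ingredients are borrowed. From~\cite{MSTW17} we take the reduction of
limit values to reachability, the plan of gaining energy until the limit value
takes over, the idea of a deletion loop, and the mechanism of
Example~\ref{ex:memory}. Flows and martingales were used to analyse the drift of a
counter in~\cite{BBEKW10,BKN16}. Memoryless randomised strategies for positive
mean-payoff with parity appear in~\cite{DM26}.

Potentials and tight edges are classical in deterministic
games~\cite{GKK88,BCDGR11}. Kozachinskiy~\cite{Koz21} shifts a potential on a set
obtained from a qualitative game on the tight edges, as we do. Our cap $K$ plays
the role of the retreat option of~\cite{BV07}. Asking for parity or else a gain of
energy is the idea behind good-for-energy strategies~\cite{CD12} and
Bailout~\cite{MSTW21}. Step~3 adapts the reset strategies of Gimbert and
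Horn~\cite{GH10}. What we add is the two-sided certificate for MDPs and the
arrangement that makes the auxiliary objectives unnecessary.

Recent preprints report polynomial algorithms for mean-payoff games
(see~\cite{Comin26} and its references). We do not use them.

\headerblob{Outline of the Paper}
Section~\ref{sec:notation} fixes notation and lists the facts we rely on, and
Section~\ref{sec:claims} states the two theorems.
Sections~\ref{sec:limit}, \ref{sec:ls} and~\ref{sec:as} carry out the three steps.

\section{Notations}\label{sec:notation}

\headerblob{Markov Decision Processes}
An MDP $\M=(V_C,V_P,E,\lambda)$ is a finite directed graph on
$V=V_C\uplus V_P$ in which every state has an outgoing edge. At a
\emph{probabilistic} state $u\in V_P$, the edge $(u,v)$ is taken with rational
probability $\lambda(u,v)>0$. At a \emph{controlled} state $u\in V_C$, a
\emph{strategy} chooses the edge, possibly at random and depending on the history.
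A strategy has \emph{finite memory} if a finite automaton implements it; it then
induces a finite Markov chain. We write $\Prob^\sigma_v$ for the distribution of
runs from $v$ under $\sigma$, and $e_0,e_1,\dots$ for the edges of a run.

Each state has a priority in $\{0,\dots,d\}$, and each edge has an integer
$\cost(e)\in[-W,W]$ that is added to the energy. We assume $d,W\ge1$. Let
$b=|\lambda|+|\cost|$ be the size of the probability and cost tables in binary.
The notation $\Ot$ hides polylogarithmic factors.

\headerblob{Objective Functions}
A run is in $\PAR$ if the least priority that it sees infinitely often is even.
With initial energy $k\in\Z$, its \emph{level} after $i\ge0$ steps is
$k+\sum_{j<i}\cost(e_j)$. It is in $\EN{k}$ if no level is negative. The
\emph{value} of a \emph{configuration} $(v,k)$ is
\[
  \val(v,k)=\sup_\sigma\Prob^\sigma_v(\EN{k}\cap\PAR).
\]
It is monotone in $k$, and it is $0$ for $k<0$. For $k\ge 0$ it is the maximum (if
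$v\in V_C$) or the $\lambda$-average (if $v\in V_P$) of the values of the
successor configurations $(w,k+\cost(v,w))$.

Let $\ls(v)$ be the least $k$ with $\val(v,k)=1$. Let $\as(v)$ be the least $k$
for which a single strategy achieves probability $1$. Either number is $\infty$ if
there is no such $k$, and $\ls\le\as$.

\headerblob{Standard Facts}
An \emph{end component} is a nonempty, strongly connected set of edges that
contains all outgoing edges of its probabilistic states. We use the following
facts about finite MDPs without costs.

\begin{enumerate}
\item[(F1)] Under any strategy, the edges taken infinitely often almost-surely
form an end component. The maximal end components within a given set of edges have
disjoint sets of states and can be computed in time
$\Oh(|V||E|)$~\cite{CY95,dA97}.
\item[(F2)] For a reachability or parity objective, some memoryless deterministic
strategy is optimal from all states. In particular, value $1$ implies almost-sure
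winning. The states of value $1$ can be computed in time
$\Oh(d|V||E|)$~\cite{CY95,dA97,CJH04}.
\item[(F3)] Every strategy is equivalent to a probabilistic mixture of
deterministic strategies~\cite{Aum64}.
\end{enumerate}

We also use Farkas' lemma, the ergodic theorem for finite Markov chains, and three
facts on martingales~\cite{Wil91}. A supermartingale that is bounded below
converges almost-surely. A nonnegative martingale that starts at $z$ reaches
$[\delta,\infty)$ with probability at most $z/\delta$. The conditional probability
of an event given the first $i$ steps converges almost-surely to its indicator
(L\'evy's zero-one law).

\section{Energy-Parity Objectives}\label{sec:claims}

The \emph{almost-sure problem} asks whether $\as(v)\le k$, and the
\emph{limit-sure problem} asks whether $\ls(v)\le k$, with all numbers in binary.
Our algorithms compute the whole functions $\as$ and $\ls$.

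\begin{example}\label{ex:memory}
In the following MDP, $s$ and $t$ are controlled and $r$ is probabilistic. State
$t$ has priority $1$, and the other two have priority $2$.
\begin{center}
\begin{tikzpicture}[>=stealth,auto,node distance=1.7cm]
  \node[draw,circle,minimum size=6mm] (t) {$t$};
  \node[draw,circle,minimum size=6mm,right=of t] (s) {$s$};
  \node[draw,rectangle,minimum size=6mm,right=of s] (r) {$r$};
  \draw[->] (s) edge[bend right] node[swap] {$+1$} (t);
  \draw[->] (t) edge[bend right] node[swap] {$0$} (s);
  \draw[->] (s) edge[bend left] node {$-1$} (r);
  \draw[->] (r) edge[bend left] node {$\frac12,\,0$} (s);
  \draw[->] (r) edge[loop right] node {$\frac12,\,+2$} (r);
\end{tikzpicture}
\end{center}
The controller can gain energy safely through $t$, but may do so only finitely
often. Going through $r$ gains energy on average, but risks a long series of
losses. We shall see that $\as(s)=0$, although no finite-memory strategy wins
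almost-surely.
\end{example}

Let $T$ be the time needed to solve systems of linear inequalities that together
have at most $|V|$ unknowns, $|E|$ inequalities and $\Oh(b)$ bits. It is
polynomial in the size of the input.

\begin{theorem}\label{thm:as}
(1) Almost-sure winning for $\EN{k}\cap\PAR$ in a finite MDP may require infinite
memory.
(2) The almost-sure problem is in $\NP\cap\coNP$, and $\as$ can be computed in
time $\Ot(d|V|\,T+d|E||V|^4W)$.
\end{theorem}

\begin{theorem}\label{thm:ls}
(1) The limit-sure problem for finite MDPs is in $\NP\cap\coNP$, and $\ls$ can be
computed in time $\Ot(d\,T+d|E||V|^3W)$.
(2) If $\val(v,k)=1$, then for every $\eps>0$ some finite-memory strategy
satisfies $\EN{k}\cap\PAR$ from $v$ with probability at least $1-\eps$.
\end{theorem}

\begin{remark}
These are Theorems~2 and~3 of~\cite{MSTW17}, with the cost of linear programming
kept as a parameter. That paper takes $T=\Ot(|V|^{3.5}b^2)$,
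following~\cite{Kar84}. With the same figure, both of our bounds are within its
bound
\[
  \Ot\bigl(d|V|^{4.5}b^2+d|E||V|^5W\bigr).
\]
The comparison does not depend on the solver. Our systems are the mean-payoff
programs used there with the gain fixed to $0$, and we solve no more of them. A
bound that shows the number of inequalities explicitly is
$T=\Ot(|E||V|^2b^2)$~\cite{Vai90}.
\end{remark}

\section{Limit Values}\label{sec:limit}

We first determine what can be achieved with a very large initial energy.

\begin{theorem}\label{thm:limit}
One can compute a set $G\subseteq V$ in time $\Ot(d(T+|V||E|))$ such that, for
every state $v$,
\[
  \lim_{k\to\infty}\val(v,k)=\max_\sigma\Prob^\sigma_v(\text{visit }G).
\]
Moreover, $\Prob^\sigma_v(\EN{k}\cap\PAR)$ tends to this limit for a single
finite-memory strategy $\sigma$.
\end{theorem}

For an even priority $p$, a \emph{$p$-component} is a maximal end component within
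the edges between states of priority at least $p$, provided that it contains a
state of priority $p$. For a $p$-component $C$, take an unknown $h(u)$ for each of
its states and put
\[
  r_h(u,v)=\cost(u,v)+h(v)-h(u).
\]
Consider the system
\begin{equation}\label{eq:lp}
\begin{aligned}
  r_h(u,v)&\le0 &&\text{for }(u,v)\in C,\ u\in V_C,\\
  \textstyle\sum_v\lambda(u,v)\,r_h(u,v)&\le0 &&\text{for }u\in V_P\text{ in }C.
\end{aligned}
\end{equation}

\begin{definition}\label{def:good}
If \eqref{eq:lp} has no solution, we call $C$ \emph{good}. Otherwise we fix a
solution $h$, and call \emph{good} each maximal end component within
$\{e\in C\mid r_h(e)=0\}$ that contains a state of priority $p$. Let $G$ be the
set of states of all good end components, over all $p$ and $C$.
\end{definition}

\begin{lemma}\label{lem:good}
Every good end component $D$ has a memoryless strategy under which, from each
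state of $D$, almost every run is in $\PAR$ and has its levels bounded below.
\end{lemma}
\begin{proof}
A memoryless strategy that uses exactly the edges of $D$ turns $D$ into an
irreducible Markov chain. The least priority in $D$ is even, so $\PAR$ holds
almost-surely. If $r_h=0$ on $D$, any such strategy will do, since every path from
$u$ to $v$ in $D$ has total cost $h(u)-h(v)$.

Otherwise $D=C$ and \eqref{eq:lp} is unsolvable. Call $y\colon C\to[0,\infty)$ a
\emph{flow} if inflow equals outflow at every state, and the outflow of every
probabilistic state is split in the proportions $\lambda$. By Farkas' lemma, some
nonnegative combination $\sum_e y(e)\,r_h(e)\le0$ of the inequalities has all
unknowns cancel and leaves a positive constant on the left. This says that $y$ is
a flow with $\sum_e y(e)\,\cost(e)>0$.

The stationary edge frequencies of the uniformly random strategy on $C$ form a
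flow that is positive on every edge. After adding a small multiple of it to $y$,
we may assume that $y$ is positive on every edge too. Let the controller choose
edges in proportion to $y$. The stationary edge frequencies of the resulting chain
are proportional to $y$. By the ergodic theorem the average cost almost-surely has
a positive limit, so the levels are bounded below.
\end{proof}

\begin{lemma}\label{lem:visit}
For every strategy and every $k$, almost every run in $\EN{k}\cap\PAR$ visits $G$.
\end{lemma}
\begin{proof}
For each $p$-component $C$ with a fixed solution $h$, let
\[
  Y_i=\sum_{j<i,\ e_j\in C}r_h(e_j).
\]
By \eqref{eq:lp}, this is a supermartingale with bounded increments. If we stop it
when it first falls below $-N$, it is bounded below and so converges
almost-surely. As $N\in\N$ is arbitrary, $Y$ almost-surely either converges or is
unbounded below.

Take a run in $\EN{k}\cap\PAR$ for which this alternative holds for every such
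$C$, and whose infinitely repeated edges form an end component $D$. By (F1), this
excludes only a null set. The least priority $p$ in $D$ is even, so $D$ lies in a
$p$-component $C$. If \eqref{eq:lp} is unsolvable for $C$, we are done.

Otherwise, since the run eventually stays in $C$, the difference between $Y_i$ and
the level is bounded along the run. So $Y$ is bounded below and converges. Its
increments take finitely many values, so they are eventually $0$. Hence $r_h=0$ on
$D$, and $D$ lies in a good end component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Lemma~\ref{lem:visit} gives ``$\le$''. For ``$\ge$'', follow an optimal memoryless
strategy for reaching $G$. On arrival, switch to the strategy of
Lemma~\ref{lem:good} for a good end component that contains the current state.
This uses finite memory. Almost every run that visits $G$ then lies in the
increasing union $\bigcup_k(\EN{k}\cap\PAR)$, which gives the claimed limit.

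For each even $p$, the $p$-components are disjoint. We therefore need time $T$ for
their systems, in which we include evaluating $r_h$, and $\Oh(|V||E|)$ for the end
components.
\end{proof}

\begin{remark}
Randomisation can be removed from Lemma~\ref{lem:good} at the price of finite
memory. If $r_h=0$ on $D$, follow shortest paths to priority $p$. Otherwise choose
$N$ such that the expected cost of $N$ steps exceeds $|V|W$ from every state of
$D$. By (F3), a deterministic strategy in $D$ does as well. Alternate $N$ steps of
it with $|V|$ steps along shortest paths to priority $p$. Each such block has
bounded cost with positive conditional expectation, and it sees $p$ with positive
conditional probability, both uniformly. So almost-surely $p$ recurs and, by the
strong law for martingale differences, the level tends to infinity. With this
change, the strategies for Theorem~\ref{thm:ls}(2) below are deterministic.
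\end{remark}

\section{Limit-Sure Energy-Parity}\label{sec:ls}

Let $L$ be the set of states from which $G$ can be reached almost-surely. By
Theorem~\ref{thm:limit} and (F2), these are the states of limit value $1$. Thus
$\ls=\infty$ outside $L$.

Think of a function $f\colon L\to\N$ as a proposal for $\ls$. The \emph{slack} of
an edge $(u,v)$ with $u\in L$ is
\[
  f(u)+\cost(u,v)-f(v),
\]
or $-\infty$ if $v\notin L$. We call the edge \emph{positive}, \emph{tight} or
\emph{negative} according to the sign of its slack. For an edge within $L$, the
slack is the amount by which the edge changes the quantity ``level minus $f$ of
the current state''.

\begin{definition}\label{def:cert}
Put $K=(|V|+1)W+1$. Let $\M_f$ be the MDP without costs on $L\cup\{\top,\bot\}$
that keeps the tight edges, redirects the positive edges to a winning sink $\top$,
and redirects the negative edges to a losing sink $\bot$. Winning and losing sinks
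are absorbing states of priority $0$ and $1$, respectively. Redirected edges keep
their identity and their probability. From $\M_f$ we obtain
\begin{itemize}
\item $\M_f^\top$, by making all states with $f=K$ winning sinks;
\item $\M_f^\bot$, by making all states with $f=0$ losing sinks.
\end{itemize}
A state \emph{wins} one of these MDPs if $\PAR$ holds from it almost-surely under
some strategy. A \emph{certificate} is a function $f\colon L\to\{0,\dots,K\}$ such
that
\begin{enumerate}
\item[(C1)] every state of $L$ wins $\M_f^\top$, and
\item[(C2)] no state of $L$ wins $\M_f^\bot$.
\end{enumerate}
\end{definition}

Informally, (C1) says that $f$ is enough wherever it is below the cap $K$, and
(C2) says that it cannot be lowered. Note that a winning strategy visits only
winning states, and so never takes a negative edge.

The values of $f$ cut $[0,K]$ into at most $|V|+1$ intervals, so one of them is
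longer than $W$. Let $[a,a']$ be the first such interval. Call $v\in L$ \emph{low}
if $f(v)\le a$, and \emph{high} if $f(v)\ge a'$. Then:
\begin{itemize}
\item[$(*)$] Low states have $f<K$ and high states have $f>0$. Edges from low to
high states are negative, and edges from high to low states are positive.
\end{itemize}

\begin{theorem}\label{thm:cert}
A certificate exists. For every certificate $f$, we have $\ls=f$ on the low states
and $\ls=\infty$ on all other states.
\end{theorem}

We prove existence, the upper bound and the lower bound in the next three lemmas.

\begin{lemma}\label{lem:descent}
The following procedure returns a certificate after at most $|V|K$ updates. Start
with $f\equiv K$. While the set $B\subseteq L$ of states that win $\M_f^\bot$ is
nonempty, decrease $f$ by $1$ on $B$.
\end{lemma}
\begin{proof}
No state of $B$ has $f=0$, so $f$ stays nonnegative and the procedure stops in
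time. At that point (C2) holds. Condition (C1) holds initially, so it remains to
show that an update from $f$ to $f'$ preserves it. Edges that enter $B$ gain one
unit of slack, edges that leave $B$ lose one, and all others are unaffected.

From a state of $L\setminus B$, use a winning strategy for $\M_f^\top$. Outside
$B$ nothing has changed. If the strategy takes an edge into $B$, that edge had
slack at least $0$ and is now positive, so it leads to $\top$. Hence all states of
$L\setminus B$ win $\M_{f'}^\top$.

From a state of $B$, use a winning strategy for $\M_f^\bot$. Within $B$ no slack
has changed, and no state is a sink of either MDP. If the strategy takes an edge
out of $B$, that edge was positive, because the tight edges it takes lead to
winning states. The edge now has slack at least $0$. So it leads to $\top$ or to a
state of $L\setminus B$, and we have just seen that such a state wins.
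\end{proof}

\begin{lemma}\label{lem:upper}
Let $f$ be a certificate and $v$ a low state. Then finite-memory strategies
satisfy $\EN{f(v)}\cap\PAR$ from $v$ with probability arbitrarily close to $1$.
\end{lemma}
\begin{proof}
For $x\in\N$ let
\[
  q_x=\min_{u\text{ low}}\ \sup_{\sigma}\
      \Prob^\sigma_u\bigl(\EN{f(u)+x}\cap\PAR\bigr),
\]
where $\sigma$ ranges over finite-memory strategies. Low states are in $L$, so
$q_x\to1$ by Theorem~\ref{thm:limit}. We show that $q_x\ge q_{x+1}$ for all $x$,
which gives $q_0=1$.

Start in a low state $u$ with level $f(u)+x$, and follow a memoryless winning
strategy for $\M_f^\top$ until the first positive edge. It takes no negative edge.
So by $(*)$ it stays among the low states, none of which is a sink. As long as the
edges are tight, the level at a state $w$ is $f(w)+x\ge0$. Almost every run that
takes only tight edges satisfies $\PAR$.

The first positive edge, if there is one, leads to a low state $w$ with level at
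least $f(w)+x+1$. There we switch to a finite-memory strategy that succeeds from
$(w,f(w)+x+1)$ with probability at least $q_{x+1}-\eps$. The combined strategy has
finite memory and succeeds with probability at least $q_{x+1}-\eps$, for any
chosen $\eps>0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $f$ be a certificate. Then $\ls\ge f$ on $L$, and $\ls=\infty$ on the high
states.
\end{lemma}
\begin{proof}
Let $g$ arise from $f$ by adding an arbitrary constant $c\in\N$ on the high
states. By $(*)$, this changes neither the sign of any slack nor the set of zeros.
So $\M_g^\bot=\M_f^\bot$. Both claims follow once we show that $\ls\ge g$ on $L$.

Suppose not. Let $t\ge1$ be the maximum of $g-\ls$ over $L$, attained at $v$. Then
$\val(v,g(v)-t)=1$, and $\ls\ge g-t$ on $L$. Play any strategy from $(v,g(v)-t)$,
and track the run in $\M_g^\bot$ until it reaches a sink. Up to then, the level at
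a state $u$ is $g(u)-t$. A losing sink can be reached in three ways:
\begin{itemize}
\item by an edge that leaves $L$;
\item by a negative edge to some $w\in L$, where the level is below
$g(w)-t\le\ls(w)$;
\item by a tight edge to a state with $g=0$, where the level is $-t<0$.
\end{itemize}
In each case the configuration reached in $\M$ has value below $1$. That
configuration is determined by the last edge, so there is a $\delta\in(0,1)$,
independent of the strategy, such that its value is at most $1-\delta$. A run that
reaches no sink and violates $\PAR$ fails in $\M$ as well. Therefore
\[
  \Prob(\text{fail in }\M)\ \ge\ \delta\cdot\Prob(\text{fail in }\M_g^\bot).
\]
The left side can be made arbitrarily small, so $v$ has value $1$ in $\M_g^\bot$.
By (F2) it wins $\M_g^\bot=\M_f^\bot$, which contradicts (C2).
\end{proof}

This proves Theorem~\ref{thm:cert}.

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
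(1) The set $L$ is computable in polynomial time. A certificate has polynomial
size, and (F2) checks it in polynomial time. By Theorem~\ref{thm:cert}, one exists
and it determines $\ls$. So it witnesses a positive or a negative answer alike,
and the problem is in $\NP\cap\coNP$. Deterministically,
Lemma~\ref{lem:descent} solves $\Oh(|V|^2W)$ parity MDPs, each in time
$\Oh(d|V||E|)$. Adding the time for Theorem~\ref{thm:limit} gives the bound.

(2) If $\val(v,k)=1$, then $v$ is low and $k\ge f(v)$ for a certificate $f$. Now
apply Lemma~\ref{lem:upper}.
\end{proof}

\section{Almost-Sure Energy-Parity}\label{sec:as}

We derive Theorem~\ref{thm:as} from Theorem~\ref{thm:ls} by two lemmas. The first
deletes useless states, and the second applies once nothing is left to delete.

\begin{lemma}\label{lem:delete}
Let $U=\{v\mid\ls(v)<\infty\}$. The restriction $\M|U$ is a (possibly empty) MDP.
The function $\as$ is $\infty$ outside $U$, and on $U$ it is the same for $\M$ and
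for $\M|U$.
\end{lemma}
\begin{proof}
A configuration of value $1$ has a successor of value $1$. If its state is
probabilistic, all its successors have value $1$. So $\M|U$ is an MDP, and its
strategies behave the same way in $\M$. Conversely, an almost-sure winning
strategy in $\M$ visits only configurations of value $1$, and so stays in $U$.
\end{proof}

\begin{lemma}\label{lem:restart}
If $\ls$ is finite on all states, then $\as=\ls$.
\end{lemma}
\begin{proof}
Only finitely many configurations with nonnegative level have value below $1$. So
there is a $\delta\in(0,1)$ such that every value is either $1$ or at most
$1-\delta$.

From a configuration of value $1$, make an \emph{attempt} as follows. Using (F3),
choose a deterministic strategy that fails with probability at most $\delta/2$.
Let $Z_i$ be its conditional probability of failure, given the first $i$ steps.
Follow the strategy while $Z_i<\delta$. As soon as $Z_i\ge\delta$, abandon it and
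start a new attempt from the current configuration.

This is well defined, because every configuration visited has value $1$. While
$Z_i<\delta$, the current value exceeds $1-\delta$ and therefore equals $1$. A
controlled step does not change $Z$, as the strategy is deterministic. So an
attempt is abandoned only after a probabilistic step from a configuration of value
$1$, and such a step preserves value $1$. In particular, the level is never
negative.

Since $Z$ is a nonnegative martingale with $Z_0\le\delta/2$, each attempt is
abandoned with probability at most $1/2$, whatever happened before. So
almost-surely some attempt lasts forever. In that attempt $Z_i<\delta<1$ for all
$i$. By L\'evy's law, $Z_i$ tends to the indicator of failure, so the run
almost-surely satisfies $\PAR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
(2) Compute $\ls$, delete the states where it is infinite, and repeat in the
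remaining MDP until no state is deleted or none is left. This takes at most $|V|$
rounds. By Lemmas~\ref{lem:delete} and~\ref{lem:restart}, $\as$ is $\infty$ on the
deleted states and equals the last computed $\ls$ on the others. The time is at
most $|V|$ times that of Theorem~\ref{thm:ls}. One certificate per round witnesses
the whole computation, which gives membership in $\NP\cap\coNP$.

(1) In Example~\ref{ex:memory}, the edges between $s$ and $r$, with the loop at
$r$, form a $2$-component. Its system \eqref{eq:lp} demands both $h(r)-h(s)\le1$
and $h(r)-h(s)\ge2$. So it is good, and $L=V$. The function $f\equiv0$ is a
certificate: (C2) is trivial, and (C1) holds by choosing the positive edge
$(s,t)$. Hence $\ls\equiv0$, and $\as\equiv0$ by Lemma~\ref{lem:restart}.

Now let a finite-memory strategy satisfy $\PAR$ almost-surely. Consider a
reachable bottom strongly connected component of its finite Markov chain. It
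contains no copy of $t$, so it contains a copy of $s$, and from every such copy
the strategy moves to $r$. For every $j$, the run then takes the cycle
$s\to r\to s$ a further $j$ times in a row with positive probability, and loses
$j$ units of energy. So the strategy violates $\EN{k}$ with positive probability,
for every $k$.
\end{proof}

\begin{remark}
The certificate is unique. Suppose that $f$ and $g$ are certificates and that
$f-g$ has a positive maximum, attained exactly on the set $X$. On $X$ we have
$f>0$ and $g<K$. Edges within $X$ have the same slack for $f$ and $g$, and edges
from $X$ to $L\setminus X$ have strictly larger slack for $f$. So a strategy that
wins $\M_g^\top$ from a state of $X$ also wins $\M_f^\bot$, contrary to (C2).
Hence both problems are in $\mathsf{UP}\cap\mathsf{coUP}$, as was shown for parity
games in~\cite{Jur98}.
\end{remark}

\section{Conclusions and Future Work}

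The limit-sure problem turns out to be the easier one to start from. Once the
states of limit value $1$ are known, it depends only on qualitative parity
questions about the tight edges of a potential. Almost-sure winning then follows
by deleting states and restarting, and only the restarts need infinite memory.

Our analysis of limit values uses end components and linear programming, so it is
specific to MDPs. We leave open whether a similar certificate can shorten the
proof for stochastic games~\cite{MSTW21}.

\end{document}
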